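\documentclass[a4paper,10pt]{article}
\usepackage{latexsym,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\noindent{\bf\em Proof:}}{\hfill$\Box$\bigskip}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Largest and Typical Compositional Islands for SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A set of clauses is a compositional island if each of its subsets has a
connected solution space. Fang, Kilani, Lee and Stuckey proved that primal
non-conflicting sets have this property. We determine how much room their
condition leaves when all clauses have the same length $k\ge3$. It already
captures a fraction of all compositional islands that is bounded below in terms
of $k$ alone. A uniformly random compositional island fails it only inside a
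core of expected size $O(k)$, and the largest compositional island has only
$2^{O(k)}$ more clauses than the largest primal non-conflicting set, whatever the
number of variables. Both orders are sharp as $k$ grows. In contrast, recognizing
compositional islands is PSPACE-complete.
\end{abstract}

\section{Background and Definitions}

\subsection{SAT}

A {\em $k$-CNF on $n$ variables\/} is a set $C$ of clauses, each with exactly $k$
literals on distinct variables, drawn from a fixed set of $n$ labelled variables.
Not every variable has to occur. The {\em density\/} of $C$ is
$|C|/(2^k\binom nk)$. The numbers of possible clauses containing one given literal,
and two given literals on distinct variables, are
\[ D=D_n=2^{k-1}\binom{n-1}{k-1},\qquad D'=D'_n=2^{k-2}\binom{n-2}{k-2}. \]
The {\em link\/} of a literal $b$ is $C_b=\{c\setminus\{b\}\mid b\in c\in C\}$,
a $(k-1)$-CNF on the other $n-1$ variables. We write $d(b)=|C_b|/D$ for its density.
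The density of $C$ is the average of $d(b)$ over all literals. A literal $a$ is
{\em pure\/} if $\bar a$ does not occur in $C$. The clauses that do not involve a
variable $x$ form the $k$-CNF $C-x$ on $n-1$ variables.

A {\em state\/} is an assignment to all variables, identified with its set of true
literals. The {\em measure\/} of a set of states is its probability under the
uniform distribution. Logarithms are binary, and $H$ is the binary entropy function.

\subsection{Islands}

The following notions come from Fang, Kilani, Lee and Stuckey~\cite{note}, who use
them to confine local search~\cite{icm}. A set of clauses is an {\em island\/} if
any two of its solutions are joined by a sequence of single-variable flips through
solutions. It is {\em compositional\/} if all its subsets are islands.

Given an ordering of the variables, take from each clause the literal on its least
variable. If no two of the literals taken are complementary, the set is {\em primal
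non-conflicting\/} for that ordering. We call a set {\em primal\/} if this holds for
some ordering. The largest primal $k$-CNF has $2^{k-1}\binom nk$ clauses.

\section{Compositional Islands}

Primal sets are compositional, and a pair of mirror-image clauses shows that the
converse fails~\cite{note}. That paper leaves open the search for a more exact
condition. Any sufficient condition for being an island that is inherited by
subsets accepts only compositional islands. So the possible gain from such a
condition is governed by three questions.
\begin{itemize}
\item How many compositional $k$-CNFs are there, and how far from primal is a
typical one?
\item How many clauses can a compositional $k$-CNF have?
\item Can compositionality be tested efficiently?
\end{itemize}
We answer the first two for $k\ge3$. For fixed $k$, the number is asymptotic to a
constant times $2^n\,n!\,2^{2^{k-1}\binom nk}$, as is the number of primal
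$k$-CNFs. The obstruction to being primal typically involves $O(k)$ variables
(Theorem~\ref{typical}). The maximum number of clauses is $2^{k-1}\binom nk$ plus a
constant depending on $k$, once $n$ exceeds a fixed multiple of $k$
(Theorem~\ref{largest}). The answer to the third question is no, unless
$\mathrm P=\mathrm{PSPACE}$ (Theorem~\ref{hard}).

The closest earlier counting results concern the conjecture of Bollob\'as,
Brightwell and Leader that, for fixed $k$, nearly all $k$-SAT {\em functions\/} are
unate, that is, definable without complementary literals. It was proved by Allen
for $k=2$, by Ilinca and Kahn for $k=3$, by Dong, Mani and Zhao for $k=4$ and by Mani
and Yu for $k=5$ (see~\cite{dmz}), and in general by Balogh, Dong, Lidick\'y, Mani
and Zhao~\cite{unate}. Those results count solution spaces. Compositionality
depends on the clauses themselves, and our estimates allow $k$ to be linear in $n$.
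Gopalan, Kolaitis, Maneva and Papadimitriou~\cite{gkmp} studied the connectivity of
a single solution space. We know of no earlier answer to the three questions.

We first define the obstruction. Consider the sets $W$ of variables such that every
literal on $W$ occurs in a clause of $C$ lying entirely within $W$. These sets are
closed under union. The largest one, with the clauses of $C$ inside it, is the
{\em core\/} of $C$, and its {\em size\/} is $|W|$. It is what the classical pure
literal rule leaves behind.

\begin{proposition}\label{core}
If $a$ is a pure literal on the variable $x$, then $C$ and $C-x$ have the same core,
and $C$ is compositional if and only if $C-x$ is. Deleting the clauses of the core
from any $C$ leaves a primal set, and $C$ itself is primal if and only if its core
is empty.
\end{proposition}
\begin{proof}
The variable $x$ lies in none of the sets $W$, so the cores agree. Let
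$Q\subseteq C$. A solution of $Q$ remains one when $a$ is made true, and the solutions
containing $a$ are exactly the solutions of $Q-x$ extended by $a$. Hence $Q$ is an
island if and only if $Q-x$ is.

Deleting variables with a pure literal one at a time therefore ends at the core.
Order the variables as they were deleted, with those of the core last. A clause
outside the core was deleted with its least variable, which then occurred with only
one sign. So these clauses form a primal set. If the core is nonempty, then under
any ordering its least variable is the least variable of two core clauses, with
opposite signs.
\end{proof}

Say that a literal $b$ is {\em forced\/} at a state $s$ if $s$ falsifies $C_b$. The
state $s$ is {\em locked\/} if all its literals are forced at $s$. It need not be a
solution. For solutions, this is the case in which the coarsening process
of~\cite{art} frees no variable. The upper bounds below use only one further
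consequence of compositionality.

\begin{lemma}\label{nolock}
A compositional $k$-CNF with $k\ge2$ has no locked state.
\end{lemma}
\begin{proof}
If $s$ is locked, choose for each $b\in s$ a clause whose only true literal is $b$.
The chosen clauses are all satisfied by $s$ and by the opposite state, but each
neighbour of $s$ falsifies one of them.
\end{proof}

\section{Locked States}

This section shows that avoiding locked states costs many clauses.

\begin{lemma}\label{fraction}
Let $1\le i\le N$. An $i$-CNF of density $\alpha$ on $N$ variables is falsified by a
random state with probability at least $\alpha$, and satisfied with probability at
most $\exp(-\alpha\lfloor N/i\rfloor)$.
\end{lemma}
\begin{proof}
For a set $J$ of $i$ variables, let $\alpha_J$ be the probability that a clause on
$J$ is false. Its average over $J$ is $\alpha$, which gives the first claim. By
averaging, there are $\lfloor N/i\rfloor$ disjoint sets $J$ with
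$\sum\alpha_J\ge\alpha\lfloor N/i\rfloor$. Their clauses are all satisfied with
probability $\prod(1-\alpha_J)$.
\end{proof}

Applying Lemma~\ref{fraction} to every link and taking a union bound would lose a
factor $\log N$. To avoid this we use the small-set expansion theorem, a consequence
of Bonami's inequality that goes back to Kahn, Kalai and Linial
(see~\cite[Section~9.5]{od}). If $f$ is the indicator of a set of states of measure
$r$, with Fourier coefficients $\hat f(S)$, then
\begin{equation}\label{sse}
\sum_S\theta^{|S|}\hat f(S)^2\le r^{2/(1+\theta)}\qquad(0\le\theta\le1).
\end{equation}

\begin{lemma}\label{pointer}
Let $j\ge2$ and $p/2\le j/N\le p\le1/4$. Let $R$ be a set of states on $N$ variables,
of measure $r>0$. Choose a literal $\pi(s)\in s$ for each $s\in R$, and let $q$ be the
largest measure of a set $\pi^{-1}(b)$. Draw $s$ uniformly from $R$, and then draw
uniformly a $j$-clause whose only true literal at $s$ is $\pi(s)$. A $j$-CNF that
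contains this clause with probability at least $\beta$ has density at least
$\beta^2/\Gamma$, where
\[ \Gamma=\min\left\{\frac{9r^{-2p}}{p},\
\frac1{(1-p)^2}\Bigl(r^{-2p}+\frac{6q^{1/6}}{pr^2}\Bigr)\right\}. \]
\end{lemma}
\begin{proof}
Let $g(c)$ be $2^j\binom Nj$ times the probability of drawing $c$. By
Cauchy--Schwarz, it suffices to prove $\E\,g(c)^2\le\Gamma$ for a uniform
$j$-clause $c$.

Let $f_b$ be the indicator of $\pi^{-1}(b)$ and let $f=\sum_bf_b$. For a partial
assignment $\rho$, write $f_b(\rho)$ and $f(\rho)$ for the means over the states
extending $\rho$. Then
\[ g(c)=\frac{2N}{jr}\sum_{b\in c}f_b(\{\bar l\mid l\in c,\ l\ne b\}). \]
Let $\sigma$ and $\rho$ be uniformly random partial assignments to $j-1$ and $j-2$
variables, and put
\[ A_1=\E\sum_bf_b(\sigma)^2,\qquad
A_2=\E\sum_{b,l}f_b(\rho\cup\{\bar l\})\,f_l(\rho\cup\{\bar b\}). \]
Here $b$ and $l$ range over the literals on unassigned variables. Pairs on the same
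variable are included, and contribute nonnegative terms. Expanding the square gives
\begin{align}
\E g^2&\le\Bigl(\frac{2N}{jr}\Bigr)^2
\Bigl(\frac{jA_1}{2(N-j+1)}+\frac{j(j-1)A_2}{4(N-j+2)(N-j+1)}\Bigr)\notag\\
&\le\frac{4A_1/p+A_2}{(1-p)^2r^2}.\label{square}
\end{align}

If $J$ is the variable set of $\sigma$ or of $\rho$, then
$\Pr(S\subseteq J)\le p^{|S|}$. So Parseval's identity and~(\ref{sse}) bound both
$\E f(\sigma)^2$ and $\E f(\rho)^2$ by $r^{2/(1+p)}\le r^{2-2p}$. Thus
$A_1\le r^{2-2p}$. Since $f_b(\rho\cup\{\bar l\})\le2f_b(\rho)$, we also have
$A_2\le4r^{2-2p}$. Now~(\ref{square}) gives the first bound.

For the second bound, summing over all literals $b$, put
\[ \eta=\sum_b\sum_S2^{-|S|}\hat f_b(S)^2\le\sum_b(\E f_b)^{4/3}\le q^{1/3}. \]
Write $u_b=f_b(\rho)$ and $v_{bl}=f_b(\rho\cup\{\bar l\})-u_b$. As above,
$A_1\le\eta$ and $\E\sum_bu_b^2\le\eta$. Up to sign, $v_{bl}$ is the degree-one
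Fourier coefficient, at the variable of $l$, of the restriction of $f_b$ by $\rho$.
For nonempty $S$ we have
$\Pr(|S\setminus J|=1)\le|S|p^{|S|-1}\le2^{1-|S|}$. Hence
\[ \E\sum_{b,l}v_{bl}^2\le2\sum_b\sum_S\Pr(|S\setminus J|=1)\hat f_b(S)^2\le4\eta. \]
For fixed $\rho$, the sums $\sum_bv_{bl}$ are, up to sign, the degree-one coefficients
of a function with values $0$ and $1$, each listed twice. So
$\sum_l(\sum_bv_{bl})^2\le2$. By Cauchy--Schwarz,
\begin{align*}
A_2&=\E\Bigl[\Bigl(\sum_bu_b\Bigr)^2+2\sum_lu_l\sum_bv_{bl}
+\sum_{b,l}v_{bl}v_{lb}\Bigr]\\
&\le r^{2-2p}+2\sqrt{2\eta}+4\eta\le r^{2-2p}+7\sqrt\eta.
\end{align*}
Substituting in~(\ref{square}) and using $7\le2/p$ gives the second bound.
\end{proof}

\begin{corollary}\label{most}
Let $j\ge2$ and $p/2\le j/N\le p$, where $p$ is below a sufficiently small absolute
constant. Suppose a $j$-CNF $F$ on $N$ variables has density at least $1/20$, and all
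its links have density at least $p^{0.9}$. Then its locked states have measure at
least $1-p^2$.
\end{corollary}
\begin{proof}
Suppose the set $R$ of unlocked states has measure $r>p^2$. Let $\pi(s)$ be a literal
of $s$ that is not forced. Every state in $\pi^{-1}(b)$ satisfies $F_b$, so
$q\le\exp(-p^{-0.1}/2)$ by Lemma~\ref{fraction}. Also $r^{-2p}\le p^{-4p}$. Hence
$\Gamma\le1+o(1)$ as $p\to0$. The clause drawn in Lemma~\ref{pointer} is never in $F$.
The clauses outside $F$ therefore have density $1-o(1)$, a contradiction.
\end{proof}

The first bound in Lemma~\ref{pointer} is useful even when $R$ is tiny. We turn it
into a count by recording a short fingerprint, in the manner of Kleitman and
Winston~\cite{kw}.

\begin{lemma}\label{finger}
Let $k\ge3$ and $p=k/n\le1/4$. Let $R$ be a set of states on $n-1$ variables, of
measure at least $d>0$, and put $\Delta=p\,d^{2p}D/9$. Every $(k-1)$-CNF on these
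variables with no locked state in $R$ has at most $D-\Delta/4$ clauses. The number of
such CNFs is at most
\[ n^{1+\Delta/(2(n-2))}\,2^{D-\Delta/4}. \]
\end{lemma}
\begin{proof}
For $b\in s$, let $T(s,b)$ be the set of $(k-1)$-clauses whose only true literal at
$s$ is $b$. Its size is $w=\binom{n-2}{k-2}\ge n-2$.

Let $Y$ be a set of fewer than $\Delta/4$ clauses. Then some $s\in R$ satisfies
$|T(s,b)\setminus Y|>w/2$ for all $b\in s$. Otherwise we could apply
Lemma~\ref{pointer} with $j=k-1$, $N=n-1$ and $\beta=1/2$, and obtain
$|Y|\ge\Delta/4$. Fix one such state $s_Y$ for each $Y$.

Given a CNF $F$ with no locked state in $R$, start with $Y=\emptyset$. While
$|Y|<\Delta/4$, record a literal $b\in s_Y$ that is not forced at $s_Y$, and add
$T(s_Y,b)$ to $Y$. The set $Y$ stays disjoint from $F$. There are at most
$1+\Delta/(2w)$ steps, each with fewer than $n$ possible outcomes. The record
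determines the final $Y$, and $F$ is a subset of the at most $D-\Delta/4$ clauses
outside it.
\end{proof}

\section{Clause Sets without Pure Literals}

The {\em star\/} of a variable $x$ in $C$ consists of $x$ and the clauses of $C$
involving it. If a given literal on $x$ is pure, the star can have $D$ clauses, and
there are $2^D$ choices for it. We show that, when there are no pure literals and no
locked states, some star does worse in both respects.

\begin{theorem}\label{star}
There is an absolute integer $K\ge50$ such that, for all $k\ge3$ and $n\ge Kk$, there
is a family $\mathcal E$ of at most $2^{D-n/100}$ stars with the following properties.
Each star in $\mathcal E$ has fewer than $D$ clauses. Every $k$-CNF on $n$ variables
has a pure literal, a locked state, or a star in $\mathcal E$.
\end{theorem}
\begin{proof}
Put $p=k/n$ and $h=\lceil p^{-0.2}\rceil$. All estimates are for $p\to0$, uniformly in
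$k\ge3$, and $K$ is chosen so that they apply when $p\le1/K$. Note that
\[ n\ge3/p,\qquad D\ge n^2,\qquad D'\ge n,\qquad 2/p\le D/D'\le3/p. \]
A random clause containing one or two prescribed literals involves any given further
variable with probability at most $p$, and any two with probability at most $p^2$.
Call a pair of literals on distinct variables {\em thin\/} if fewer than $\sqrt p\,D'$
clauses of $C$ contain both.

\medskip\noindent{\em The family.}
Let $\mathcal E$ consist of the stars for which some literal $a$ on the central
variable satisfies one of the following conditions. Each depends only on the star.
\begin{enumerate}
\item Both $d(a)$ and $d(\bar a)$ are less than $1/10$.
\item $d(\bar a)<p^{0.9}$, and $a$ forms thin pairs with $h$ literals on distinct
variables.
\item $0<d(\bar a)<p^{1.1}$, and no state falsifying $C_{\bar a}$ is locked in $C_a$.
\end{enumerate}

Stars of type 1 have fewer than $D/5$ clauses, and number at most
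$n2^{2H(1/10)D}\le n2^{0.94D}$.

For type 2, fix $a$ and the $h$ literals. Let $Z$ be the set of possible clauses
containing $a$ and at least one of these literals. Then
$|Z|\ge hD'(1-hp)\ge hD'/2$, and the star uses at most
$h\sqrt p\,D'\le2\sqrt p\,|Z|$ members of $Z$. Since $p^{0.9}D=o(hD')$, the star has
fewer than $D$ clauses. Since also $H(p^{0.9})D=o(hD')$, the number of choices for it
is at most
\[ 2^{H(p^{0.9})D+H(2\sqrt p)|Z|+D-|Z|}\le2^{D-hD'/3}. \]
Type 2 thus has at most $(2n)^{h+1}2^{D-hD'/3}\le2^{D-n}$ members.

For type 3, fix $a$ and the value $d=d(\bar a)$. There are at most $2nD=2^{o(n)}$
choices, because $D\le(2e/p)^{pn}$. Let $\Delta=p\,d^{2p}D/9$. As $d\ge1/D$,
\[ 9\Delta\ge pD^{1-2p}\ge p\,n^{2-4p}=n\,k^{1-4p}p^{4p}\ge n. \]
There are at most $2^{dD\log(e/d)}$ choices for $C_{\bar a}$, and
\[ \frac{dD\log(e/d)}{\Delta}=\frac{9d^{1-2p}\log(e/d)}p\le\frac{9d^{0.95}}p
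\le9p^{0.045}=o(1). \]
The states falsifying $C_{\bar a}$ have measure at least $d$ by Lemma~\ref{fraction},
so Lemma~\ref{finger} applies to $C_a$. The star has at most $D-\Delta/4+dD<D$
clauses, and there are at most $2^{D-\Delta/5}\le2^{D-n/45}$ choices for the two links
together. Summing over the three types gives $|\mathcal E|\le2^{D-n/100}$.

\medskip\noindent{\em Locking all but a few variables.}
Suppose $C$ has no pure literal, no locked state and no star in $\mathcal E$. We
construct a locked state, which is a contradiction.

If a state $s$ falsifies $C_{\bar a}$ and is locked in $C_a$, then $s\cup\{\bar a\}$ is
locked in $C$. So the absence of type 3 means that $d(b)\ge p^{1.1}$ for every literal
$b$. Call $b$ {\em heavy\/} if $d(b)\ge1/10$. As type 1 is absent, each variable has a
heavy literal, and $C$ has density at least $1/20$. Corollary~\ref{most} now gives a
literal $a$ with $d(\bar a)<p^{0.9}$. This $a$ is heavy.

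Let $X$ consist of the variable of $a$ and all variables with a literal that forms a
thin pair with $a$. As type 2 is absent, $|X|\le h$. The number $N$ of variables outside
$X$ satisfies $p/2\le(k-1)/N\le p$, because $hp\le1$.

For a literal $b$ on $X$, let $C[b]$ consist of the clauses of $C$ whose only literal on
$X$ is $b$, with $b$ removed. Define $C[b,l]$ likewise from the clauses whose literals on
$X$ are exactly $b$ and $l$. These are CNFs on the $N$ outside variables. If $b$ is
heavy, then
\[ |C[b]|\ge(1/10-hp)D\ge D/20. \]
Each outside literal occurs in at least $(\sqrt p-hp)D'\ge p^{0.9}D'$ clauses of
$C[a]$. By Corollary~\ref{most}, a random state on the outside variables is locked in
$C[a]$ with probability at least $1-p^2$.

\medskip\noindent{\em Assigning the variables of $X$.}
Call a literal $b$ on $X$ {\em anchored\/} if $|C[b]|\ge p^{1.1}D/2$. Heavy literals are
anchored, so the complement of an unanchored literal is heavy. Call literals $b,l$ on
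distinct variables of $X$ {\em partners\/} if $|C[b,l]|\ge\sqrt p\,D'$. This relation is
symmetric.

Every unanchored $b$ has a partner. Indeed, $b$ occurs in at least $p^{1.1}D$ clauses.
Fewer than $p^{1.1}D/2$ of them have no other variable in $X$, and at most
$(hp)^2D=o(p^{1.1}D)$ have two or more. So at least $p^{1.1}D/3$ have exactly one, and
some $l$ satisfies
\[ |C[b,l]|\ge\frac{p^{1.1}D}{6h}\ge\frac{p^{0.1}D'}{3h}\ge\sqrt p\,D'. \]

Build a sequence starting from $b_0=\bar a$. If $b_i$ is anchored, stop. Otherwise
choose a partner $l$ of $b_i$, unanchored if possible. If $\bar l$ is already in the
sequence, stop. If not, put $b_{i+1}=\bar l$.

The chosen $l$ is never an earlier term $b_m$. If it were, $b_m$ would have the
unanchored partner $b_i$. Our preference would then have made $b_{m+1}$ heavy, whereas
all of $b_0,\dots,b_i$ are unanchored. So the terms lie on distinct variables, and the
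process stops.

Extend the sequence to an assignment $\tau$ of $X$ by taking a heavy literal on each
remaining variable. Every literal of $\tau$ is heavy or has a partner that is false
under $\tau$, with one possible exception: the last term of the sequence, which in that
case is anchored.

\medskip\noindent{\em Completing the state.}
Choose a random state $s$ on the outside variables, and apply Lemma~\ref{fraction} to
the sets $C[b]$ and $C[b,l]$. At $s\cup\tau$:
\begin{itemize}
\item a heavy literal of $\tau$ is unforced with probability at most $e^{-1/(40p)}$;
\item a literal of $\tau$ with a false partner is unforced with probability at most
$e^{-1/(2\sqrt p)}$;
\item the exceptional literal, if present, is forced with probability at least
$p^{1.1}/2$;
\item since $a$ is false, all literals of $s$ are forced with probability at least
$1-p^2$.
\end{itemize}
Thus $s\cup\tau$ is locked with probability at least
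\[ p^{1.1}/2-p^2-he^{-1/(40p)}-he^{-1/(2\sqrt p)}>0. \]
\end{proof}

\section{Largest and Typical Islands}

From now on $K$ is the constant of Theorem~\ref{star}. One example supplies the lower
bounds that make our estimates sharp.

\begin{lemma}\label{example}
For $k\ge4$ there is a compositional $k$-CNF on $k$ variables with
$2^{k-1}+2^{k-3}$ clauses.
\end{lemma}
\begin{proof}
Let $S$ be the set of states whose first four bits are one of
\[ 0000,\quad0001,\quad0011,\quad0111,\quad1111,\quad1110. \]
These words form a path, so $S$ is connected. Every state is within one flip of $S$,
because $S$ contains all states whose first three bits agree. Hence every superset of
$S$ is connected. Take one clause excluding each of the $\frac58\,2^k$ states outside
$S$.
\end{proof}

\begin{theorem}\label{largest}
For each $k\ge3$ there is an integer $e_k\le(2eK)^k$ such that every compositional
$k$-CNF on $n\ge k$ variables has at most $2^{k-1}\binom nk+e_k$ clauses. For every
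$n\ge Kk$ this bound is attained, and only by sets with a core of size less than $Kk$.
Moreover, $e_3=0$, and $e_k\ge2^{k-3}$ for $k\ge4$.
\end{theorem}
\begin{proof}
Let $m_n$ be the maximum. Adding a new pure literal with all its possible clauses gives
$m_n\ge m_{n-1}+D_n$, by Proposition~\ref{core}. For $n\ge Kk$, Lemma~\ref{nolock} and
Theorem~\ref{star} provide a variable in at most $D_n$ clauses, so equality holds. Since
$D_n=2^{k-1}\binom nk-2^{k-1}\binom{n-1}k$, the excess $m_n-2^{k-1}\binom nk$ is
nondecreasing, and is constant for $n\ge Kk$. This constant $e_k$ is at most
$2^k\binom{Kk}k\le(2eK)^k$.

A compositional core of size $t\ge Kk$ has no pure literal, so it has a star with fewer
than $D_t$ clauses. It therefore has fewer than $m_t$ clauses, and the whole set has
fewer than $m_t+D_{t+1}+\dots+D_n=m_n$.

Lemma~\ref{example} gives the lower bound for $k\ge4$. For $k=3$, among any five clauses
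on the same three variables there are three whose falsifying assignments have the same
parity. These assignments are the three neighbours of one state of the $3$-cube, which
is then locked. So a compositional $3$-CNF has at most four clauses on each triple.
\end{proof}

For the count we remove one variable at a time, following the inductive scheme that
Kleitman and Rothschild used for partial orders~\cite{kr}. Put
\[ W_n=2^n\,n!\;2^{2^{k-1}\binom nk},\qquad\text{so that}\quad
W_n=2n\,2^{D_n}W_{n-1}. \]

\begin{theorem}\label{typical}
Let $k\ge3$.
\begin{enumerate}
\item[(a)] There are constants $\gamma_k>\delta_k>0$ such that, as $n\to\infty$, the
numbers of compositional and of primal $k$-CNFs on $n$ variables are
$(\gamma_k+o(1))W_n$ and $(\delta_k+o(1))W_n$.
\item[(b)] For all $n\ge k$ and all integers $T\ge Kk$, a uniformly random compositional
$k$-CNF on $n$ variables has a core of size at least $T$ with probability at most
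$2^{-T/100}$.
\item[(c)] For all $n\ge k\ge4$, its core has size less than $k$ with probability at most
$4k\,2^{-2^{k-3}}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Consider any of three classes: compositional, primal, and compositional but not primal.
Let $a_n$ count its $k$-CNFs on $n$ variables, and let $n>k$. By
Proposition~\ref{core}, a given literal is pure in exactly $2^{D_n}a_{n-1}$ of them. Two
given literals are both pure in at most $2^{D_n-D'_n}a_{n-1}$. Since $D'_n\ge2(n-2)$,
Bonferroni's inequality gives
\[ a_n\ge2n\,(1-n4^{2-n})\,2^{D_n}a_{n-1}. \]
As $\sum_{n\ge4}n4^{2-n}<1/2$, each class satisfies
\begin{equation}\label{lower}
\frac{a_n}{W_n}\ge\frac12\cdot\frac{a_t}{W_t}\qquad(n\ge t\ge k).
\end{equation}

Write $u_nW_n$ for the number of compositional $k$-CNFs and $v_nW_n$ for the number of
primal ones. A primal set has a pure literal, so $v_n\le v_{n-1}$. For $n\ge Kk$, a
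compositional set $C$ without pure literals is determined by a star in $\mathcal E$,
centred at some $x$, and by the compositional set $C-x$. The number of these sets is
therefore at most
\begin{equation}\label{full}
2^{D_n-n/100}u_{n-1}W_{n-1}=\frac{2^{-n/100}}{2n}\,u_{n-1}W_n.
\end{equation}
It follows that $u_n\le(1+2^{-n/100})u_{n-1}$. The errors are summable, so $u_n$
converges to some $\gamma_k$. Also $v_n$ converges to some $\delta_k$, which is positive
by~(\ref{lower}). The mirror-image pair $x_1\vee\dots\vee x_k$ and
$\bar x_1\vee\dots\vee\bar x_k$ is compositional and not primal. So~(\ref{lower}) for the
third class gives $\gamma_k>\delta_k$. This proves (a).

For (b), fix $t$ with $Kk\le t\le n$ and count the compositional sets whose core has size
$t$. On $t$ variables they are bounded by~(\ref{full}). On $i>t$ variables each of them
has a pure literal, so passing from $i-1$ to $i$ multiplies their number by at most
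$2i\,2^{D_i}$. On $n$ variables their number is thus at most
$2^{-t/100}u_{t-1}W_n/(2t)$. By~(\ref{lower}), their share is at most $2^{-t/100}/t$.
Summing over $t\ge T\ge150$ gives at most $2^{-T/100}$.

For (c), a core of size less than $k$ is empty, so the probability in question is
$v_n/u_n\le2v_k/u_k$. On $k$ variables there are at most $2k\,2^{2^{k-1}}$ primal sets.
The subsets of the set in Lemma~\ref{example} provide $2^{2^{k-1}+2^{k-3}}$ compositional
ones.
\end{proof}

Parts (b) and (c) show that the expected core size is $O(k)$, and is $\Theta(k)$ as $k$
grows, uniformly in $n\ge k$. We also obtain a limit on all hereditary weakenings of the
primal condition.

\begin{corollary}
Fix $k\ge3$. Suppose a property of $k$-CNFs implies being an island and is inherited by
subsets. On any number $n\ge k$ of variables, it holds for at most $O_k(1)$ times as many
$k$-CNFs as the primal condition does, and it admits at most $e_k$ more clauses.
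\end{corollary}

\section{A Hard Family of Islands}

Large cores are rare, but they can be very complicated. We use two results
of~\cite{gkmp} about CNFs with at most three literals per clause. First, deciding whether
such a CNF is an island is PSPACE-complete. This remains so when the all-ones state is a
solution~\cite[Proposition~11]{schw}. Second, for even $n$ there is such a CNF, with $n$
variables and $O(n^2)$ clauses, whose solution graph is a path of length greater than
$2^{n/2}$.

\begin{theorem}\label{hard}
Deciding whether a $3$-CNF is compositional is PSPACE-complete. For even $n\ge4$ there is
a compositional $3$-CNF, with $O(n^2)$ variables and clauses, whose solution graph has
diameter greater than $2^{n/2}$.
\end{theorem}
\begin{proof}
All subsets can be tested in polynomial space, by Savitch's theorem. For hardness, let $F$
be a CNF on $x_1,\dots,x_n$ satisfied by the all-ones state $\mathbf1$. Replacing each
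short clause by all its extensions to a fixed triple of variables, we may assume that its
clauses are $c_i=l_{i1}\vee l_{i2}\vee l_{i3}$ for $1\le i\le m$, with $m\ge1$. Put
$c_0=\bar x_1\vee\dots\vee\bar x_n$. With new variables $y_1,\dots,y_m$ and
$z_0,\dots,z_m$, and with $z_{m+1}=z_0$, let $G$ consist of
\begin{align*}
&l_{i1}\vee l_{i2}\vee y_i,\qquad \bar y_i\vee l_{i3}\vee z_i&&(1\le i\le m),\\
&\bar z_i\vee z_{i+1}\vee\bar l&&(0\le i\le m,\ l\in c_i).
\end{align*}
Call a flip {\em safe\/} if it falsifies no clause of $G$ that was true. From any state
$(x,y,z)$, safe flips lead to a solution of $G$.
\begin{itemize}
\item If $z\ne0$, repeatedly set $z_i=1$ where $z_{i+1}=1$, and then set every $y_i=1$. We
reach the subcube $U$ on which all new variables are $1$. It consists of solutions.
\item If $z=0$ and $x$ falsifies some $c_i$ with $i\ge1$, set $z_i=1$ and use the first
case.
\item If $z=0$ and $x$ satisfies $F$, give each $y_i$ the value of $l_{i3}$.
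\end{itemize}
Safe flips stay within the solution space of any subset of $G$ in which they start. So $G$
is compositional if and only if it is an island.

By the first case, all solutions with $z\ne0$ are connected to $U$. The solutions with
$z=0$ project onto the solutions of $F$, and those with the same projection are connected
by the third case. Neighbouring solutions of $F$ have a common extension with $z=0$: set
$y_i=1$ exactly when $l_{i3}$ is true in both. Finally, a solution with $z=0$ is adjacent
to a solution with $z\ne0$ exactly when $x$ falsifies some $c_i$, which means
$x=\mathbf1$. Thus $G$ is an island if and only if $F$ is.

For the second claim, take for $F$ the CNF whose solution graph is a long path, with signs
chosen so that one end is $\mathbf1$. Start at a solution of $G$ with $z=0$ above the other
end. Any route to $U$ must traverse the whole path in its projection.
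\end{proof}

The uniform distribution in Theorem~\ref{typical} is dominated by dense clause sets, so
the theorem makes no claim about sparse instances such as the benchmarks of~\cite{note}.
We have not computed $K$, nor $e_k$ for $k\ge4$. It remains open how small a prescribed
number of clauses can be while a typical compositional island still has a bounded core.

\end{document}
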